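\documentclass[10pt,twoside,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A Short Proof of Global Convergence for Accelerated PALM in Graph Regularized NMF with $\ell_{2,0}$-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Graph regularized nonnegative matrix factorization with an $\ell_{2,0}$ constraint combines clustering with feature selection. Wang and Min solve this model by an accelerated PALM method. Their main theorem says that the iterates have finite length and converge to a critical point. We give a short proof by sorting the steps into three classes. Steps shorter than a fixed fraction of the preceding step are absorbed into the total length. Steps that halve the objective gap are bounded by a geometric series. Each remaining step is bounded by one term of a telescoping series. No uniformized Kurdyka--\L ojasiewicz inequality or auxiliary Lyapunov function is needed. We also state two conditions on the step parameters that the original proof uses tacitly, and show by examples that neither can be deleted.
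\end{abstract}}
\maketitle

\section{Introduction}
\IEEEPARstart{N}{onnegative} matrix factorization (NMF) represents data as additive combinations of a few nonnegative components \cite{LS}. Its graph regularized version (GNMF) also asks neighboring samples to have similar coefficients \cite{Cai}. To select features at the same time, Wang and Min \cite{WM} limit the number of nonzero rows of the basis matrix. The resulting model, GNMF\_$\ell_{20}$, has a nonconvex objective and a nonconvex feasible set.

Their algorithm, accPALM, adds momentum to proximal alternating linearized minimization (PALM) \cite{BST}, and falls back on a plain PALM step when a descent test fails. Their global convergence theorem \cite[Theorem 1]{WM} rests on the Kurdyka--\L ojasiewicz (K\L) inequality. Its proof studies the set of limit points, makes the inequality uniform near that set, sums a recursion for the distances to the extrapolated points, and then converts those distances to step lengths.

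Momentum is an obstacle because the two usual estimates, sufficient decrease and a subgradient bound in terms of the current step length, need not hold at every iteration. We observe that both hold whenever the current step is not much shorter than the preceding one, and that only these steps need to be summed. The usual K\L{} recursion links consecutive iterations, so it is ill suited to such a scattered set of indices. We replace it by an estimate that involves a single step.

This paper makes three contributions.
\begin{enumerate}
\item We show that the steps satisfying the two usual estimates have finite total length, however they are distributed among the iterations (Lemma~\ref{lem:sum}).
\item We deduce the global convergence theorem in a few lines (Theorem~\ref{thm:main}), for every desingularizing function and every momentum rule with $\beta_{\max}<1$.
\item We show that the theorem is false without the tacit conditions of its original proof. We also treat the borderline step parameters, which that proof does not cover, under a nondegeneracy condition (Section~\ref{sec:ex}).
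\end{enumerate}

\section{Related work}
We first recall the model and the K\L{} property, and then compare the existing proofs with ours.

\subsection{GNMF\_$\ell_{20}$}
Let $X\in\mathbb R_+^{p\times n}$, let $L$ be the Laplacian of a graph with nonnegative weights on the $n$ samples, and let $\lambda\ge0$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|W\|_{2,0}$ for the number of nonzero rows of $W$. For $z=(W,H)$ and a sparsity level $q\ge1$, put
\begin{gather*}
F(z)=\tfrac12\|X-WH\|^2+\lambda\Tr(HLH^T),\\
C_W=\{W\in\mathbb R_+^{p\times r}:\|W\|_{2,0}\le q\},\quad C_H=\mathbb R_+^{r\times n}.
\end{gather*}
The objective $J$ equals $F$ on the closed set $C=C_W\times C_H$ and $+\infty$ elsewhere. In particular, $J$ is continuous on $C$.

\subsection{The K\L{} property}
Let $\partial J$ be the limiting subdifferential. A point $z$ is \emph{critical} if $0\in\partial J(z)$. We use two textbook facts, Fermat's rule and the closedness of $\partial J$ \cite[8.7, 8.8(c), 10.1]{RW}.
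\begin{itemize}
\item[(F1)] If $z$ minimizes a $C^1$ function $Q$ over $C$, then $\nabla F(z)-\nabla Q(z)\in\partial J(z)$.
\item[(F2)] If $z^k\to\bar z$ in $C$ and $\dist(0,\partial J(z^k))\to0$, then $\bar z$ is critical.
\end{itemize}
Taking $Q=0$ in (F1) shows that the domain of $\partial J$ is $C$.

The function $J$ is a \emph{K\L{} function} if for each $\bar z\in C$ there are a neighborhood $U$, a number $\eta>0$, and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ with the following properties: $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and
\begin{equation}\label{eq:KL}
\varphi'\bigl(J(z)-J(\bar z)\bigr)\dist(0,\partial J(z))\ge1
\end{equation}
whenever $z\in U$ and $0<J(z)-J(\bar z)<\eta$. This is a hypothesis of the theorem in \cite{WM}. It is satisfied here, since proper lower semicontinuous semialgebraic functions are K\L{} functions \cite[Theorem 3]{BST}.

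\subsection{Convergence proofs based on the K\L{} property}
The standard argument was developed in \cite{AB,ABS,BST}. The shortest version we know is that of Lewis and Tian \cite[Theorems 5.4 and 6.5]{LT}. It sets aside finite termination, makes \eqref{eq:KL} uniform near the limit set, and sums a recursion between two consecutive step lengths. In \cite{ABS}, uniformization is replaced by an induction that traps the iterates near one limit point. Both versions require the two usual estimates at every iteration. Momentum is then handled by a further layer: an auxiliary function of two consecutive iterates \cite{PS}, or a second sequence of distances \cite{YM,WM,Y1}.

Our proof keeps the elementary PALM estimates of \cite{BST}, reproved as Lemmas~\ref{lem:dec} and~\ref{lem:sub}, and one finite covering. It dispenses with uniformization, trapping, the K\L{} recursion, the finite termination case, and the auxiliary function. It does not even need a preliminary proof that the steps tend to zero.

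The ingredients have antecedents. Distinguishing whether a quantity changes by a factor of two is a device from the analysis of convergence rates \cite{AB}. Integrating only over the times at which a \L ojasiewicz inequality is available appears in work on parabolic equations \cite{FS}. Partitions of the iterations are used for nonmonotone methods in \cite{QP}, together with the standard recursion. We have not found Lemma~\ref{lem:sum}, or its use to remove momentum, in earlier work.

\section{Proposed framework}
This section states the algorithm and gives the complete proof of its convergence.

\subsection{The accPALM algorithm}
Given a base point $y^k=(\widetilde W^k,\widetilde H^k)$, one pass computes
\begin{equation}\label{eq:pass}
\begin{aligned}
W^{k+1}&\in P_{C_W}(\widetilde W^k-g_W^k/c_k),\\
H^{k+1}&=P_{C_H}(\widetilde H^k-g_H^k/d_k),
\end{aligned}
\end{equation}
where $P$ denotes Euclidean projection and
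\[
g_W^k=\nabla_WF(\widetilde W^k,H^k),\quad
g_H^k=\nabla_HF(W^{k+1},\widetilde H^k).
\]
The map $P_{C_H}$ takes the positive part. The map $P_{C_W}$ takes the positive part and keeps $q$ rows of largest norm, with ties resolved arbitrarily. The gradients of $F(\cdot,H^k)$ and $F(W^{k+1},\cdot)$ have Lipschitz constants
\[
L_W^k=\|H^k\|_2^2,\qquad L_H^k=\|W^{k+1}\|_2^2+2\lambda\|L\|_2.
\]
The parameters $c_k,d_k>0$ and the margin $\rho_0\ge0$ satisfy
\begin{equation}\label{eq:margin}
c_k\ge L_W^k+2\rho_0,\qquad d_k\ge L_H^k+2\rho_0.
\end{equation}

\begin{algorithm}[h]
\caption{accPALM \cite[Algorithm 3]{WM}, without stopping rule}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $z^{-1}=z^0$ and $0\le\beta_{\max}<1$.
\FOR{$k=0,1,2,\dots$}
\STATE Choose any $\beta_k\in[0,\beta_{\max}]$.
\STATE Put $y^k=z^k+\beta_k(z^k-z^{k-1})$ and get $z^{k+1}$ from \eqref{eq:pass}.
\IF{$F(z^{k+1})>F(z^k)-\rho_0\|z^{k+1}-y^k\|^2$}
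\STATE Reset $y^k=z^k$ and recompute $z^{k+1}$ from \eqref{eq:pass}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

From now on, all symbols refer to the pass that is retained. Write $s_k=\|z^{k+1}-z^k\|$. For $k\ge1$ we have $z^k\in C$ and
\begin{equation}\label{eq:mom}
\|y^k-z^k\|\le\beta_{\max}s_{k-1}.
\end{equation}

\subsection{Convergence analysis}
The semicontinuity, lower bounds and blockwise smoothness in \cite[Assumption 1]{WM} hold automatically for this model. The proof in \cite{WM} also divides by $\rho_0$, and it uses a constant $\rho$ that dominates $c_k$ and $d_k$ for all $k$. We state these two requirements explicitly. Section~\ref{sec:ex} shows that the theorem fails if either is deleted.

\begin{assumption}\label{ass}
(i) $\rho_0>0$.\quad (ii) $\Lambda:=\sup_k\max\{c_k,d_k\}<\infty$.
\end{assumption}

\begin{lem}[Descent]\label{lem:dec}
Whenever $z^k\in C$,
\[
J(z^k)-J(z^{k+1})\ge\rho_0\|z^{k+1}-y^k\|^2.
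\]
\end{lem}
\begin{proof}
If the first pass is retained, this is the test. Otherwise $y^k=z^k$. Put $\Delta=W^{k+1}-W^k$. Comparing the projection $W^{k+1}$ with the feasible point $W^k$ gives $\langle g_W^k,\Delta\rangle\le-\frac{c_k}{2}\|\Delta\|^2$. Hence, by \eqref{eq:margin},
\begin{align*}
F(W^{k+1},H^k)-F(z^k)&\le\langle g_W^k,\Delta\rangle+\tfrac12L_W^k\|\Delta\|^2\\
&\le-\rho_0\|\Delta\|^2.
\end{align*}
Add the same estimate for the update of $H$.
\end{proof}

\begin{lem}[Subgradient estimate]\label{lem:sub}
Under Assumption~\ref{ass}(ii), the sequence $\{z^k\}$ is bounded, and there is $M>0$ such that
\[
\dist(0,\partial J(z^{k+1}))\le M(s_k+s_{k-1})\qquad(k\ge1).
\]
\end{lem}
\begin{proof}
By \eqref{eq:margin}, $\|H^k\|_2^2$ and $\|W^{k+1}\|_2^2$ are at most $\Lambda$. Thus $\{z^k\}$ and $\{y^k\}$ are bounded. By \eqref{eq:pass}, $z^{k+1}$ minimizes over $C$ the function
\[
\langle g_W^k,W\rangle+\langle g_H^k,H\rangle
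+\tfrac{c_k}{2}\|W-\widetilde W^k\|^2+\tfrac{d_k}{2}\|H-\widetilde H^k\|^2.
\]
By (F1), $\partial J(z^{k+1})$ contains the pair with components
\begin{align*}
&\nabla_WF(z^{k+1})-g_W^k-c_k(W^{k+1}-\widetilde W^k),\\
&\nabla_HF(z^{k+1})-g_H^k-d_k(H^{k+1}-\widetilde H^k).
\end{align*}
By \eqref{eq:mom}, the points $(\widetilde W^k,H^k)$ and $(W^{k+1},\widetilde H^k)$ are within $s_k+s_{k-1}$ of $z^{k+1}$. All these points lie in a fixed ball, on which the polynomial map $\nabla F$ has a Lipschitz constant $\ell$. So $M=2(\ell+\Lambda)$ works.
\end{proof}

The next lemma makes no reference to the algorithm, and its index set $K$ is arbitrary.

\begin{lem}[Summability on a set of indices]\label{lem:sum}
Let $J$ be a K\L{} function, and let $\{z^k\}_{k\ge1}$ be a bounded sequence in $C$ along which $J$ is nonincreasing. Suppose that $a,b>0$ and that every $k\in K$ satisfies
\begin{equation}\label{eq:two}
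\begin{gathered}
a s_k^2\le J(z^k)-J(z^{k+1}),\\
\dist(0,\partial J(z^{k+1}))\le b s_k.
\end{gathered}
\end{equation}
Then $\sum_{k\in K}s_k<\infty$.
\end{lem}
\begin{proof}
The closure of the sequence is compact. It therefore suffices to find, for each point $\bar z$ of this closure, a neighborhood $U$ such that the $s_k$ with $k\in K$ and $z^{k+1}\in U$ have a finite sum. This is trivial unless a subsequence converges to $\bar z$. In that case $r_k:=J(z^k)-J(\bar z)$ decreases to $0$, because $J$ is continuous on $C$. Take $U,\eta,\varphi$ from \eqref{eq:KL}, and discard the finitely many $k$ with $r_k\ge\eta$. The indices to be summed are of two kinds.

\emph{Indices with $r_{k+1}\le r_k/2$.} Here $s_k\le\sqrt{r_k/a}$, and $r_k$ is at least halved from one such index to the next. These steps are bounded by a geometric series.

\emph{Indices with $r_{k+1}>r_k/2$.} Here $r_{k+1}>0$, so \eqref{eq:KL} applies at $z^{k+1}$. Since $\varphi'$ is nonincreasing,
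\[
1\le b s_k\varphi'(r_{k+1})\le b s_k\varphi'(r_k/2).
\]
Multiply by $as_k$, and use \eqref{eq:two} and the concavity of $\varphi$:
\begin{align*}
as_k&\le b\,\varphi'(r_k/2)(r_k-r_{k+1})\\
&\le2b\bigl[\varphi(r_k/2)-\varphi(r_{k+1}/2)\bigr].
\end{align*}
The brackets are nonnegative for all $k$ and they telescope. Their sum over any set of indices is therefore finite.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:main}
Let $J$ be a K\L{} function, and let Algorithm~\ref{alg} generate $\{z^k\}$ under Assumption~\ref{ass}. Then

(i) $\sum_{k=0}^\infty\|z^{k+1}-z^k\|<\infty$;

(ii) $\{z^k\}$ converges to a critical point of $J$.
\end{theorem}
\begin{proof}
(i) Fix $\gamma\in(\beta_{\max},1)$, and let
\[
K=\{k\ge1:\ s_k>\gamma s_{k-1}\}.
\]
For $k\in K$, inequality \eqref{eq:mom} gives
\[
\|z^{k+1}-y^k\|\ge s_k-\beta_{\max}s_{k-1}\ge(1-\beta_{\max}/\gamma)s_k.
\]
Lemmas~\ref{lem:dec} and~\ref{lem:sub} now supply the hypotheses of Lemma~\ref{lem:sum}, with $a=\rho_0(1-\beta_{\max}/\gamma)^2$ and $b=M(1+1/\gamma)$. Hence $S:=\sum_{k\in K}s_k<\infty$. Every other $k\ge1$ has $s_k\le\gamma s_{k-1}$, so for all $N$,
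\begin{equation}\label{eq:absorb}
\sum_{k=0}^Ns_k\le s_0+S+\gamma\sum_{k=0}^Ns_k.
\end{equation}
Thus $\sum_ks_k\le(s_0+S)/(1-\gamma)$.

(ii) By (i), the sequence converges and $s_k\to0$. Its limit is critical by Lemma~\ref{lem:sub} and (F2).
\end{proof}

\section{Examples and borderline parameters}\label{sec:ex}
The proof is complete, and this section concerns only its hypotheses. Take $c_k=L_W^k+2\rho_0$ and $d_k=L_H^k+2\rho_0$. The values displayed in \cite[Algorithm 3]{WM} correspond to $\rho_0=0$. For these parameters, Assumption~\ref{ass}(ii) is equivalent to boundedness of the iterates. It therefore excludes no run that satisfies the conclusion of the theorem.

\subsection{Failure without an upper bound}
Let $p=r=q=1$, $n=2$, $X=(1,0)$ and $\lambda=1$, and join the two samples by an edge of weight one. Then $C=\mathbb R_+^3$ and
\[
F=\tfrac12(1-wh_1)^2+\tfrac12(wh_2)^2+(h_1-h_2)^2.
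\]
At a critical point, each variable times the corresponding partial derivative vanishes. Therefore
\[
0=h_1\partial_{h_1}F+h_2\partial_{h_2}F-w\,\partial_wF=2(h_1-h_2)^2.
\]
So every critical value is at least $\min_t\frac12[(1-t)^2+t^2]=\frac14$.

Start at $w=3$, $H=(\frac13,0)$, with any $\rho_0\ge0$. Lemma~\ref{lem:dec} gives $J(z^k)\le\frac19$. In particular $H^k\ne0$, so $c_k>0$; also $d_k\ge4$, so every pass is well defined. The sequence cannot converge to a critical point.

The mechanism is the scale transfer problem of GNMF identified by Gu, Ding and Han \cite{GDH}. See \cite{Y2} for a recent study of degeneracy in sparse graph regularized models.

\subsection{Failure without a positive margin}
Let $p=2$, $n=r=q=1$, $X=(1,1)^T$, $L=0$ and $\rho_0=0$. Start at $W^0=(1,0)^T$, $H^0=1$. Whenever $H^k=1$, we have $c_k=1$, and the point projected onto $C_W$ is $X$, whatever the momentum. Both $(1,0)^T$ and $(0,1)^T$ are projections. Either choice gives $d_k=1$, $H^{k+1}=1$ and $F=\frac12$, so the pass is retained. Alternating between them gives a run that satisfies Assumption~\ref{ass}(ii) and does not converge.

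\subsection{Convergence with zero margin}
The last example relies on ties, and we do not settle the case $\rho_0=0$ for every fixed rule of resolving them. Lemma~\ref{lem:sum} does give the following result, in which the first two conditions on the run are necessary.

\begin{prop}[Zero margin]
Let $J$ be a K\L{} function, $\rho_0=0$, $c_k=L_W^k$ and $d_k=L_H^k$. Suppose that $\{z^k\}$ is bounded, that $s_k\to0$, and that every limit point has $H\ne0$ and $\|W\|_{2,0}=q$. Then both conclusions of Theorem~\ref{thm:main} hold.
\end{prop}
\begin{proof}
For large $k$, the numbers $c_k$, $d_k$ and the $q$th largest row norm of $W^k$ lie between two positive constants. Since $s_k\to0$, the ratios $c_k/c_{k-1}$ and $d_k/d_{k-1}$ tend to $1$. Moreover, $W^k$ and $W^{k+1}$ eventually have the same nonzero rows, so the segment joining them lies in $C_W$.

We use the standard estimate for convex blocks; compare \cite{XY}. Let
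\[
Q(W)=F(\widetilde W^k,H^k)+\langle g_W^k,W-\widetilde W^k\rangle+\tfrac{c_k}{2}\|W-\widetilde W^k\|^2.
\]
Smoothness and convexity of $F(\cdot,H^k)$ give
\[
0\le Q(W)-F(W,H^k)\le\tfrac{c_k}{2}\|W-\widetilde W^k\|^2.
\]
Since $W^{k+1}$ minimizes $Q$ on the segment, $Q(W^k)-Q(W^{k+1})\ge\frac{c_k}{2}\|W^{k+1}-W^k\|^2$. Hence $F(z^k)-F(W^{k+1},H^k)$ is at least
\[
\tfrac{c_k}{2}\bigl(\|W^{k+1}-W^k\|^2-\beta_{\max}^2\|W^k-W^{k-1}\|^2\bigr).
\]
The same argument applies to $H$, with $d_k$ in place of $c_k$. Define $\sigma_k\ge0$ by
\[
\sigma_k^2=c_k\|W^{k+1}-W^k\|^2+d_k\|H^{k+1}-H^k\|^2,
\]
and choose $\gamma\in(0,1)$ with $\gamma^3>\beta_{\max}^2$. For large $k$, $\sigma_k$ lies between two fixed positive multiples of $s_k$, and
\[
2\bigl(J(z^k)-J(z^{k+1})\bigr)\ge\sigma_k^2-\gamma^3\sigma_{k-1}^2.
\]
Let $K$ consist of the large $k$ with $\sigma_k>\gamma\sigma_{k-1}$. On $K$ the right side is at least $(1-\gamma)\sigma_k^2$. Together with Lemma~\ref{lem:sub}, this gives \eqref{eq:two} on $K$. The values $J(z^k)$ are nonincreasing by Lemma~\ref{lem:dec}, so Lemma~\ref{lem:sum} yields $\sum_{k\in K}\sigma_k<\infty$. The argument of \eqref{eq:absorb}, applied to a tail of $\{\sigma_k\}$, proves finite length. Criticality follows as before.
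\end{proof}

\section{Conclusion}
Global convergence of accPALM follows from the two basic PALM estimates and a bound on one step at a time. Because that bound can be summed over any set of iterations, it suffices to apply the K\L{} inequality separately in each neighborhood, and only to the steps that do not contract. The same lemma covers nondegenerate runs in which the descent test enforces nothing more than monotonicity.

\begin{thebibliography}{99}
\bibitem{LS} D. D. Lee and H. S. Seung, ``Learning the parts of objects by non-negative matrix factorization,'' \emph{Nature}, vol. 401, pp. 788--791, 1999.

\bibitem{Cai} D. Cai, X. He, J. Han, and T. S. Huang, ``Graph regularized nonnegative matrix factorization for data representation,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 33, pp. 1548--1560, 2011.

\bibitem{WM} Z. Wang and W. Min, ``Graph regularized NMF with $\ell_{2,0}$-norm for unsupervised feature learning,'' arXiv:2403.10910, 2024.

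\bibitem{BST} J. Bolte, S. Sabach, and M. Teboulle, ``Proximal alternating linearized minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol. 146, pp. 459--494, 2014.

\bibitem{RW} R. T. Rockafellar and R. J-B Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{AB} H. Attouch and J. Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol. 116, pp. 5--16, 2009.

\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods,'' \emph{Math. Program.}, vol. 137, pp. 91--129, 2013.

\bibitem{LT} A. S. Lewis and T. Tian, ``The complexity of first-order optimization methods from a metric perspective,'' arXiv:2305.03208, 2023.

\bibitem{PS} T. Pock and S. Sabach, ``Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems,'' \emph{SIAM J. Imaging Sci.}, vol. 9, pp. 1756--1787, 2016.

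\bibitem{YM} W. Yang and W. Min, ``An accelerated block proximal framework with adaptive momentum for nonconvex and nonsmooth optimization,'' arXiv:2308.12126, 2023.

\bibitem{Y1} W. Yang, ``An inertial block proximal linearized method with adaptive momentum for nonconvex and nonsmooth optimization,'' arXiv:2608.05502, 2026.

\bibitem{FS} E. Feireisl and F. Simondon, ``Convergence for semilinear degenerate parabolic equations in several space dimensions,'' \emph{J. Dynam. Differential Equations}, vol. 12, pp. 647--673, 2000.

\bibitem{QP} Y. Qian and S. Pan, ``Convergence of a class of nonmonotone descent methods for KL optimization problems,'' arXiv:2201.00639, 2022.

\bibitem{GDH} Q. Gu, C. Ding, and J. Han, ``On trivial solution and scale transfer problems in graph regularized NMF,'' in \emph{Proc. IJCAI}, 2011.

\bibitem{Y2} W. Yang, ``Controlled block proximal linearized method for nonconvex and nonsmooth optimization,'' arXiv:2610.34390, 2026.

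\bibitem{XY} Y. Xu and W. Yin, ``A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion,'' \emph{SIAM J. Imaging Sci.}, vol. 6, pp. 1758--1789, 2013.
\end{thebibliography}
\end{document}
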